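\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf A Short Proof of the Facet Hierarchy\\ for the Hamiltonian Circuit Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The hamiltonian circuit polytope is obtained by writing each tour of a complete directed graph as a vector of successors and taking the convex hull. Gen\c{c}-Kaya and Hooker found a hierarchy of its facets, with eight families on levels 0, 1 and 2, and showed how to separate them. We give a short, self-contained proof of their result. When written in terms of the slacks of permutohedron inequalities, each family becomes one fixed inequality in at most three variables. Both validity and the facet property can then be checked on a few integer points. The same variables show, without enumeration, that these levels contain no other facets. We also reduce the separation time from $\mathcal{O}(n^2)$ to $\mathcal{O}(n\log n)$.
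\end{abstract}

\section{Introduction}

A tour of the vertices $[n]=\{1,\ldots,n\}$ can be recorded by letting $x_j$ be the successor of vertex $j$. The resulting vectors $x=(x_1,\ldots,x_n)$ are the solutions of the {\em circuit constraint} \cite{Lau78} and are called {\em circuits}. Their convex hull is the {\em hamiltonian circuit polytope} $H_n$.

Gen\c{c}-Kaya and Hooker \cite{GH} classify inequalities for $H_n$ by the indices of their variables. An inequality $\sum_{j\in J}a_jx_j\geq\alpha$ with $m$ terms, all with positive coefficients, is on {\em level $d$} when
\begin{equation}
J=\{m-d+1,\ldots,m\}\cup K, \qquad K\subseteq\{m+1,\ldots,n\}, \qquad |K|=m-d\geq 1
\label{eq:J}
\end{equation}
Their main result \cite[Sections 8--9]{GH} identifies one family of facets on level~0, two on level~1 and five on level~2, and separates them in polynomial time.

The only earlier proof we know is theirs. It computes the dimension of $H_n$ by row reduction, establishes a lifting theorem, and shows that a greedy algorithm generates every undominated partial circuit. Validity is then obtained by examining the outputs of this algorithm, and the facet property by reducing $m\times m$ matrices whose entries depend on $m$.

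Our proof rests on a change of variables that removes $m$, $n$ and $K$ from the inequalities. For example, the level~2 family
\[
3x_{m-1}+2x_m+5\sum_{j\in K}x_j\geq {\textstyle\frac52}m(m-1)+6
\]
becomes $2r+s+2t\geq 4$. Here $r,s,t$ are nonnegative integers, and the absence of subtours gives $r\neq s$, $s\neq t$ and $r+t\geq 1$. These conditions imply the inequality, and three tight points in $\mathbb{R}^3$ show that it defines a facet. The greedy algorithm, the theorem on its completeness, and all of the row reductions become unnecessary.

After describing the sources of our methods, we obtain the dimension and a lifting criterion from a single identity. We then introduce the slack variables and prove that all eight families define facets. Next we show that the list is complete for every $m\geq d+2$ with $n-m\geq4$, a fact checked in \cite{GH} by enumeration for $m=d+2$. We end with separation. An appendix settles five level~0 inequalities with $n\leq 6$ that the statement in \cite{GH} includes but its proof does not cover. Two of these turn out not to define facets.

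\section{Connections with Sequencing Problems}

Every circuit is a permutation, and so any $i$ of its coordinates sum to at least $1+\cdots+i$. These inequalities describe the permutohedron within its affine hull \cite{Rad52}, and they are familiar from work on the all-different constraint \cite{WilYan01}. Our new variables are their slacks along a chain of index sets.

Minimizing $ax$ over $H_n$ is a traveling salesman problem in which arc $(i,j)$ costs $a_i\cdot j$. Gilmore and Gomory \cite{GilGom64} solve a related problem by sorting to obtain an optimal assignment and then patching its subtours with adjacent interchanges. We borrow this idea in Section~\ref{sec:complete}. Lemma~\ref{le:ends} is closely related to the known description of cost matrices for which all tours have equal length \cite{Ber79,GLS85}.

Several ingredients come from \cite{GH}. These are the notion of a $J$-circuit, the lifting criterion and the idea of proving it by rearranging segments of a tour, the interchange of values within $K$, and the use of smallest coordinates for separation. The points $A,\ldots,E$ below correspond to the five types of greedy solution found there. We prove everything we use.

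\section{Dimension and Facet-Defining Inequalities}

For any $J\subset[n]$, a {\em $J$-circuit} is an assignment of distinct values in $[n]$ to the variables $x_j$, $j\in J$, such that the arcs $j\to x_j$ form no cycle. Loops count as cycles. The arcs of a $J$-circuit divide $[n]$ into $n-|J|$ paths, possibly of one vertex, whose last vertices are precisely the vertices outside $J$. Joining the paths in any cyclic order extends the $J$-circuit to a circuit.

\begin{lemma}\label{le:ends}
If $|J|\leq n-4$ and the linear form $cx$ is constant on the circuits that extend a given $J$-circuit, then the coefficients $c_j$ with $j\notin J$ are all equal.
\end{lemma}

\begin{proof}
Let the paths be $P_0,\ldots,P_k$, where $k\geq3$, with first vertices $f_0<\cdots<f_k$. Let $\gamma_i$ be the coefficient of the last vertex of $P_i$, and put $b_i=\gamma_i-\gamma_0$ and $u_i=f_i-f_0$. Given distinct $i,j,\ell\geq1$, join all paths other than $P_0$ and $P_i$ into a path $Q$ that begins with $P_j$ and ends with $P_\ell$. Comparing the tours $P_0P_iQ$ and $P_0QP_i$ gives
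\[
\gamma_0f_i+\gamma_if_j+\gamma_\ell f_0=\gamma_0f_j+\gamma_\ell f_i+\gamma_if_0
\]
or equivalently,
\begin{equation}
b_iu_j=b_\ell u_i \label{eq:swap}
\end{equation}
Thus $b_1u_3=b_2u_1$ and $b_2u_3=b_1u_2$, so that $b_1(u_3^2-u_1u_2)=0$. Since $0<u_1<u_2<u_3$, we have $b_1=0$. Now (\ref{eq:swap}) with $i=1$ gives $b_\ell=0$ for every $\ell\geq2$.
\end{proof}

Call a circuit {\em tight} for an inequality if it satisfies it at equality. A {\em form on $J$} is a linear form in the variables $x_j$, $j\in J$.

\begin{corollary}\label{co:lift}
For $n\geq4$, $H_n$ has dimension $n-1$. Let $ax$ be a nonzero form on $J$, where $|J|\leq n-4$, and suppose that $ax\geq\alpha$ is valid and has a tight circuit. Then it defines a facet if and only if every form on $J$ that is constant on the tight circuits is a multiple of $ax$.
\end{corollary}

\begin{proof}
By Lemma~\ref{le:ends} with $J=\emptyset$, the forms constant on $H_n$ are exactly the multiples of $\sum_{j=1}^nx_j$. This gives the dimension. Now let $L$ be the space of forms on $J$ that are constant on the tight circuits. A circuit that agrees on $J$ with a tight circuit is itself tight. So by Lemma~\ref{le:ends}, every form constant on the tight circuits is, in a unique way, a multiple of $\sum_{j=1}^nx_j$ plus a member of $L$. The face therefore has dimension $n-1-\dim L$. Since $ax\in L$, the claim follows.
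\end{proof}

The condition says that there are $|J|$ affinely independent tight $J$-circuits, which is how it appears in \cite[Section 5]{GH}. The same proof applies to the general domains $v_1<\cdots<v_n$ considered there, with $v_{f_i}$ in place of $f_i$.

\section{Slack Variables}

From now on $J$ is as in (\ref{eq:J}) with $d\leq2$, and $S=\sum_{j\in K}x_j$. For an ordering $j_1,\ldots,j_m$ of $J$, define the {\em slacks}
\[
\sigma_i=(x_{j_1}+\cdots+x_{j_i})-(1+\cdots+i), \qquad i=1,\ldots,m
\]
In a circuit each $\sigma_i$ is a nonnegative integer, and it vanishes only when $\{x_{j_1},\ldots,x_{j_i}\}=[i]$. Call a pair $(g,h)$ with $m-d\leq g<h\leq m$ {\em closed} if $\{j_{g+1},\ldots,j_h\}=\{g+1,\ldots,h\}$. Every circuit satisfies
\begin{equation}
\sigma_g+\sigma_h\geq1 \qquad \mbox{for each closed pair $(g,h)$}
\label{eq:closed}
\end{equation}
because $\sigma_g=\sigma_h=0$ would make $x$ map $\{g+1,\ldots,h\}$ onto itself and so create a subtour.

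A {\em standard ordering} lists $K$ first and has $j_i=i$ for $i>m-d$, so that all these pairs are closed. We call the last $d+1$ slacks in such an ordering the {\em profile} of $x$, and we write it as $t$, $(s,t)$ or $(r,s,t)$ on level 0, 1 or 2, respectively. The profile is an invertible affine function of $(S,x_{m-d+1},\ldots,x_m)$. On level~2, for instance,
\begin{equation}
r=S-{\textstyle\frac12}(m-1)(m-2), \qquad s=r+x_{m-1}-(m-1), \qquad t=s+x_m-m
\label{eq:rst}
\end{equation}

\begin{lemma}\label{le:five}
On level 2, the profile of every circuit is coordinatewise at least one of
\[
A=(1,0,1),\quad B=(2,1,0),\quad C=(0,1,2),\quad D=(1,2,0),\quad E=(0,2,1)
\]
\end{lemma}

\begin{proof}
A circuit has no loops, so (\ref{eq:rst}) shows that $r$ and $t$ both differ from $s$. By (\ref{eq:closed}), one of them is positive. If $s=0$, both are at least 1. If $s=1$, one is at least 2. If $s\geq2$, one is at least 1.
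\end{proof}

We also need to know that these five profiles, and a few others, actually occur.

\begin{table}[ht]
\caption{Assignments and their profiles. Row $W$ requires $m\geq3$, and row $F$ requires $m\geq4$.}
\label{ta:points}
\[
\begin{array}{c@{\hspace{4ex}}cc@{\hspace{4ex}}l@{\hspace{4ex}}l}
d & x_{m-1} & x_m & \mbox{values on $K$} & \mbox{profile} \\ \hline
0 &     &     & [m]                & O=0 \\ \hline
1 &     & m+1 & [m-1]              & U=(0,1) \\
  &     & m-1 & [m-2]\cup\{m\}     & V=(1,0) \\
  &     & m-2 & [m-3]\cup\{m-1,m\} & W=(2,0) \\ \hline
2 & m-2 & m+1 & [m-3]\cup\{m-1\}   & A=(1,0,1) \\
  & m-2 & m-1 & [m-3]\cup\{m\}     & B=(2,1,0) \\
  & m   & m+1 & [m-2]              & C=(0,1,2) \\
  & m   & m-2 & [m-3]\cup\{m-1\}   & D=(1,2,0) \\
  & m+1 & m-1 & [m-2]              & E=(0,2,1) \\
  & m-3 & m-1 & [m-4]\cup\{m-2,m\} & F=(3,1,0) \\ \hline
\end{array}
\]
\end{table}

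\begin{lemma}\label{le:points}
Each row of Table~\ref{ta:points} gives a $J$-circuit with the stated profile, however the listed values are distributed over $K$.
\end{lemma}

\begin{proof}
The values in each row are distinct, and the profile follows from the definition. No row has a loop or 2-cycle within $J\setminus K$, so any cycle must enter $K$. This requires the value $m+1$, which occurs only in rows $U$, $A$, $C$ and $E$. In these rows every arc from $K$ leaves $J$, except that in row $A$ one arc goes to $m-1$, whose successor $m-2$ is outside $J$. Hence there is no cycle.
\end{proof}

\section{The Hierarchy of Facets}

We can now treat Corollary~13 and Theorems~14 and~15 of \cite{GH} together. The upper bounds on $m$ in those statements are implied by the existence of $K$ in (\ref{eq:J}).

\begin{theorem}\label{th:main}
Let $J$ and $K$ be as in (\ref{eq:J}), let $S=\sum_{j\in K}x_j$, and suppose $n-m\geq4$. Each level~$d$ inequality in Table~\ref{ta:facets} defines a facet of $H_n$ for the indicated values of $m$.
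\end{theorem}

\begin{table}[ht]
\caption{The eight families, in the original variables and in terms of the profile.}
\label{ta:facets}
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c@{\hspace{3ex}}l@{\hspace{3ex}}l@{\hspace{3ex}}l@{\hspace{3ex}}l}
d & \mbox{inequality} & \mbox{range} & \mbox{slack form} & \mbox{tight at} \\ \hline
0 & S\geq\frac12m(m+1)                    & m\geq1 & t\geq0       & O \\ \hline
1 & x_m+S\geq\frac12m(m+1)                & m\geq3 & t\geq0       & V,W \\
  & x_m+2S\geq m^2+1                      & m\geq2 & s+t\geq1     & U,V \\ \hline
2 & x_{m-1}+x_m+S\geq\frac12m(m+1)        & m\geq4 & t\geq0       & B,D,F \\
  & 2x_{m-1}+x_m+2S\geq m^2+1             & m\geq4 & s+t\geq1     & A,B,F \\
  & 2x_{m-1}+x_m+4S\geq m(2m-3)+5         & m\geq3 & 2r+s+t\geq3  & A,C,E \\
  & 3x_{m-1}+2x_m+4S\geq m(2m-1)+4        & m\geq3 & r+s+2t\geq3  & A,B,D \\
  & 3x_{m-1}+2x_m+5S\geq\frac52m(m-1)+6   & m\geq3 & 2r+s+2t\geq4 & A,D,E \\ \hline
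\end{array}
\]
\end{table}

\begin{proof}
Substituting the definition of the profile turns each slack form into the inequality beside it. The inequality $t\geq0$ is valid because slacks are nonnegative, and $s+t\geq1$ is an instance of (\ref{eq:closed}). The last three slack forms have positive coefficients and hold at $A,\ldots,E$, so they are valid by Lemma~\ref{le:five}.

For each inequality, the last column lists $d+1$ affinely independent points of its hyperplane in $\mathbb{R}^{d+1}$: one point, two distinct points, or three noncollinear points. By Lemma~\ref{le:points}, they are profiles of tight circuits. Let $cx$ be a form on $J$ that is constant on the tight circuits. Lemma~\ref{le:points} allows any two values on $K$ to be interchanged, so the coefficients $c_j$, $j\in K$, are equal. Thus $cx$ is an affine function of the profile. It is constant on the listed points and therefore on the whole hyperplane. It follows that $cx$ is a multiple of the left-hand side of the inequality, and Corollary~\ref{co:lift} applies.
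\end{proof}

\section{Completeness of the First Three Levels}
\label{sec:complete}

To show that no family is missing, we use the slacks for an ordering suited to the given inequality.

\begin{theorem}\label{th:complete}
If $d\leq2$ and $d+2\leq m\leq n-4$, every facet-defining inequality with $m$ terms on level~$d$ is a positive multiple of one in Table~\ref{ta:facets}.
\end{theorem}

\begin{proof}
Let $ax\geq\alpha$ be the inequality. By Corollary~\ref{co:lift}, we need only find a level~$d$ inequality in the table that holds at equality on all its tight circuits.

Order $J$ so that $a_{j_1}\geq\cdots\geq a_{j_m}$. Summation by parts puts $ax\geq\alpha$ in the form $\sum_iw_i\sigma_i\geq\omega$, where $w_i=a_{j_i}-a_{j_{i+1}}\geq0$ for $i<m$, and $w_m=a_{j_m}>0$. If $\omega\leq0$, all tight circuits have $t=\sigma_m=0$, and we are done. So assume $\omega>0$.
\medskip

{\em Case 1: some closed pair has $w_g,w_h\geq\omega$.} By (\ref{eq:closed}), all tight circuits satisfy $\sigma_g+\sigma_h=1$. By Corollary~\ref{co:lift}, this equation must involve every variable of $J$, so $h=m$. Since the pair is closed, the equation is $s+t=1$ if $g=m-1$, and then we are done. Otherwise $d=2$ and the equation is $r+t=1$. Then $s\geq2$, because $s$ differs from $r$ and $t$. Also $S+x_m\geq\frac12m(m-1)$, which by (\ref{eq:rst}) means $s\leq r+t+1=2$. So all tight circuits satisfy $2r+s+2t=4$.
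\medskip

{\em Case 2: there is no such pair.} The assignment $x_{j_i}=i$, $i=1,\ldots,m$, has all slacks zero. It violates the inequality and therefore contains a cycle. Its cycles lie in $J\cap[m]\subseteq\{m-1,m\}$.

Suppose there is only one cycle. Its vertex set is $\{g+1,\ldots,h\}$ for a closed pair $(g,h)$. For $i=g$ or $i=h$, exactly one of $i,i+1$ is on the cycle. Interchanging these two values (or replacing $m$ by the unused value $m+1$, if $i=m$) merges the cycle into a path. The result is a $J$-circuit with $\sigma_i=1$ and all other slacks zero. Validity gives $w_g,w_h\geq\omega$, contrary to assumption.

Hence there are loops at both $m-1$ and $m$, so that $d=2$ and the ordering is standard. Let $\phi(r,s,t)=w_{m-2}r+w_{m-1}s+w_mt$. If the values on $K$ are assigned in increasing order, rows $A,\ldots,E$ of Table~\ref{ta:points} have $\sigma_i=0$ for $i\leq m-3$. Thus $\phi\geq\omega$ at these five points. If $w_{m-2}=0$, points $A$ and $B$ put us in Case~1, and if $w_{m-1}=0$, points $D$ and $E$ do so. All coefficients of $\phi$ are therefore positive. A tight circuit has $\phi\leq\omega$, so by Lemma~\ref{le:five} its profile is one of the five points and minimizes $\phi$ among them.

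If $w_{m-2}>w_m$, then $\phi(B)>\phi(C)$ and $\phi(D)>\phi(E)$, which leaves only $A,C,E$. If $w_{m-2}<w_m$, the reverse inequalities leave $A,B,D$. If $w_{m-2}=w_m$, then $\phi(B)=\phi(C)>\phi(A)$, which leaves $A,D,E$. These are the tight points in the last three rows of Table~\ref{ta:facets}.
\end{proof}

\section{Separation Algorithms}

One procedure serves for all eight families.

\begin{theorem}
Given $\bar{x}\in\mathbb{R}^n$, one can find an inequality of Theorem~\ref{th:main} violated by $\bar{x}$, in each family that contains one, with $\mathcal{O}(n\log n)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Fix a family. For a given $m$, the left-hand side is least when $K$ indexes the $m-d$ smallest of $\bar{x}_{m+1},\ldots,\bar{x}_n$, so only this $K$ need be tested. Begin with the largest admissible value $m=\min\{n-4,\lfloor(n+d)/2\rfloor\}$. Find these $m-d$ entries by sorting, store them with their indices in a heap, and keep their sum. To pass from $m$ to $m-1$, insert $\bar{x}_m$ and delete the two largest entries. This is correct because the $m-d-1$ smallest of $\bar{x}_m,\ldots,\bar{x}_n$ can be chosen from $\bar{x}_m$ and the stored entries. There are fewer than $n$ steps, each taking $\mathcal{O}(\log n)$ operations.
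\end{proof}

For example, take $\bar{x}=(7,7,2.5,6,6,1.5,2,4)$ and the family $x_m+2S\geq m^2+1$. At $m=4$ the heap holds $1.5$, $2$ and $4$, and the inequality is satisfied. At $m=3$ it holds $1.5$ and $2$, and we obtain the violated inequality $x_3+2x_6+2x_7\geq10$.

\section{Conclusions and Future Research}

In slack variables, the eight families of Gen\c{c}-Kaya and Hooker reduce to five fixed inequalities, all of which follow from excluding two loops and one 2-cycle. A lifting identity and a table of ten assignments show that they define facets, and subtour patching shows that the list is complete. Profiles can be defined in the same way on every level, where they have $d+1$ coordinates regardless of $m$. It would be interesting to know whether the minimal profiles have an equally simple description for $d\geq3$.

\section*{Appendix. Small Cases on Level 0}

Corollary~13 of \cite{GH} states the level~0 result for $m\geq2$ without the hypothesis $n-m\geq4$, although it is derived from a theorem that has this hypothesis. Since $2m\leq n$ on level~0, the additional cases are $(n,m)=(4,2)$, $(5,2)$ and $(6,3)$. They give five inequalities in all.

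Three of them define facets, namely those with $n=5$ and $J=\{3,4\}$ or $\{4,5\}$, and that with $n=6$ and $J=\{4,5,6\}$. In each case a tight $J$-circuit has three paths. Let $P_1$ and $P_2$ be paths that begin at consecutive indices $j,j+1\in J$, and let $P_0$ be the third. Let $cx$ be constant on the tight circuits, and define $b_i,u_i$ as in Lemma~\ref{le:ends}. Comparing the two ways to join the paths gives $b_1u_2=b_2u_1$. Doing so after interchanging $x_j$ and $x_{j+1}$ gives $b_2u_2=b_1u_1$. As $u_1,u_2$ are consecutive integers, $u_1^2\neq u_2^2$, and so $b_1=b_2=0$. Thus the coefficients outside $J$ are equal, and the proofs of Corollary~\ref{co:lift} and Theorem~\ref{th:main} go through. These three inequalities can be separated by direct evaluation.

The other two do not define facets and must be excluded from the statement in \cite{GH}. For $n=4$, the inequality $x_3+x_4\geq3$ is tight only at $(3,4,2,1)$ and $(4,3,1,2)$, whereas a facet has dimension~2. For $n=5$, the inequality $x_3+x_5\geq3$ is tight only at
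\[
(5,4,1,3,2),\quad(4,3,1,5,2),\quad(4,5,2,3,1),\quad(3,4,2,5,1)
\]
These points form a parallelogram, whereas a facet has dimension~3.

\end{document}
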